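\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\Var}{Var}

\title{Cutoff up to isomorphism in the Metropolis algorithm\\
for the Erd\H{o}s-R\'enyi random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Start the Metropolis algorithm for the Erd\H{o}s-R\'enyi model at a given graph. How long does it take until the graph is random up to isomorphism? For $\nu$ vertices and edge probability $\nu^{-1/2}\le p\le 1/2$ we find the cutoff time from every starting graph. It is an explicit function of four quantities: the number of edges, the $\ell^2$ and $\ell^\infty$ deviations of the degrees, and the maximum density of a subgraph. The degree sequence alone determines it when $p\ge\nu^{-1/4}$. When one of the first two quantities dominates, we also find the shape of the cutoff. Below $\nu^{-1/2}$ the formula changes, and we find the cutoff time from all regular graphs of density $p$ down to $p=\nu^{-3/5}$. None of the exponents $1/4$, $1/2$, $3/5$ can be improved. The upper bounds come from a zero-free disc for a polymer partition function that dominates the chi-square distance.
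\end{abstract}

\section{Introduction}

Let $n:=\binom{\nu}{2}$ and identify a graph $y$ on $[\nu]=\{1,\dots,\nu\}$ with its vector of edge indicators $(y_e)\in\{0,1\}^n$. Under the Erd\H{o}s-R\'enyi distribution $\pi$ these indicators are independent with mean $p$. Passing to complements if necessary, we assume $p\le1/2$, and we put $q:=1-p$. The lazy Metropolis chain $(X_t)$ for $\pi$ does nothing with probability $1/2$. Otherwise it picks a uniform pair $e$, deletes it if it is an edge, and inserts it with probability $p/q$ if it is not. We write $P$ for the transition kernel.

The usual distance to stationarity treats the vertices as labeled. It stays large as long as $X_t$ has noticeably many edges in common with $X_0$. But one often simulates a random graph in order to look at its spectrum, its chromatic number or its subgraph counts, and none of these sees the labels. So for a starting graph $G$ we consider
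$$
d_G(t):=\max_{\mathcal A}\ \big|P^t(G,\mathcal A)-\pi(\mathcal A)\big| ,
$$
where $\mathcal A$ runs over the \emph{graph properties}, that is, the sets of graphs closed under isomorphism. Since $P$ commutes with relabeling, the isomorphism class of $X_t$ is a Markov chain, and $d_G(t)$ is its total variation distance to stationarity. In particular $d_G$ is non-increasing.

The worst case over $G$ gives little that is new, because the complete graph has only one labeling. The question we study is how the mixing time depends on $G$: which features of a graph does the algorithm forget last?

Throughout, $p$ and $G$ may depend on $\nu$, limits are taken as $\nu\to\infty$, and times are rounded down. We say there is \emph{cutoff at $T$ from $G$} if $d_G((1-\varepsilon)T)\to1$ and $d_G((1+\varepsilon)T)\to0$ for each $\varepsilon\in(0,1)$. The letters $c,C$ denote positive constants that may change from line to line. For background on mixing times see \cite{LPW}.

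\section{The unlabeled Erd\H{o}s-R\'enyi random graph model}

For $p\ge 1/n$ the labeled chain has worst-case cutoff at $qn\log(n/p)$. This goes back to Diaconis and Ram \cite{DR}, and Barta \cite{Barta} gave a probabilistic proof. That some features of a chain can mix sooner than the whole state is familiar from card shuffling \cite{ADS}, and mixing modulo a group action is discussed in general in \cite{Sym}. Pedrotti and Salez \cite{PS} bound the mixing window of a continuous-time process by the Poincar\'e constants of its time marginals. In the continuous-time version of our chain these marginals are images of product measures, so their theorem shows that it mixes abruptly. It does not say when.

Earlier information on the location comes from hypothesis testing. If $G$ is itself drawn from $\pi$, the question becomes that of detecting correlation between two unlabeled random graphs, for which sharp thresholds were found by Wu, Xu and Yu \cite{WXY} and by Ding and Du \cite{DD}. Those arguments average over $G$. For deterministic $G$ the closest work is that of Elimelech and Huleihel \cite{EH} on detecting an arbitrary planted subgraph. Their bounds involve its number of edges, maximum degree and maximum subgraph density. They are tight for a signal of constant strength per edge, but not in general when the signal vanishes. In the former regime Yu, Zadik and Zhang \cite{YZZ} showed that star counts are optimal among polynomials of constant degree. In our problem the signal is polynomially small and $G$ spans all vertices. Moreover the non-edges of $G$ carry a signal of the opposite sign, which can cancel that of the edges.

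To state the result, let $e(G)$ be the number of edges of $G$ and put
$$
m:=e(G)-pn,\qquad r_i:=\deg_G(i)-p(\nu-1),\qquad
\mu:=\max_{\emptyset\ne V\subset[\nu]}\frac{e(G[V])}{|V|},
$$
$$
\Psi=\Psi(G):=\max\left\{\frac{m^2}{\nu^2},\ \frac{\|r\|_2^2}{\nu^{3/2}},\ \frac{\|r\|_\infty^2}{\nu},\ \mu\right\}.
$$
If $e(G)\ge pn/2$ then $\mu\ge p(\nu-1)/4$, and otherwise $m^2/\nu^2\ge p^2(\nu-1)^2/16$. So for $p\nu\ge1$,
\begin{equation}\label{floor}
\Psi\ge c\,p\nu .
\end{equation}

\begin{theorem}\label{main}
Let $\nu^{-1/2}\le p\le1/2$. From every sequence of starting graphs $G$ there is cutoff at
$$
T(G):=qn\log\frac{\Psi(G)}{p}.
$$
More precisely, $d_G\big(T(G)-4qn\log\log\nu\big)\to1$ and $d_G\big(T(G)+7qn\log\log\nu\big)\to0$.
\end{theorem}

\begin{corollary}\label{degrees}
If $\nu^{-1/4}\le p\le 1/2$, then Theorem \ref{main} gives cutoff at the same time, up to $O(n)$, when $\mu$ is replaced by $p\nu$ in the definition of $\Psi$. So the cutoff time depends only on the degree sequence. If $p=\nu^{-\alpha}$ with $1/4<\alpha\le1/2$, there are two sequences of graphs with identical degree sequences whose cutoff times have a ratio bounded away from one.
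\end{corollary}

\begin{proof}[Proof of the Corollary]
Let $p\ge\nu^{-1/4}$. The proof of (\ref{floor}) shows $p\nu\le C\max\{\mu,m^2/\nu^2\}$. Suppose $\mu\ge2p\nu$. A densest subgraph has minimum degree at least $\mu$, so at least $\mu$ vertices have $r_i\ge\mu/2$. Then $\|r\|_2^2\ge\mu^3/4\ge\mu\nu^{3/2}$, and the fourth term of $\Psi$ is at most the second. Hence the replacement changes $\Psi$ by a bounded factor.

For the second claim fix $a\in(1-\alpha,3/4)$ and let $k:=\lfloor\nu^a\rfloor$. Let $G_1$ be the disjoint union of a $k$-clique and an $h$-regular graph, where $h$ is even and chosen so that $|m|\le\nu$. Then $h=p(\nu-1)+O(1+k^2/\nu)\sim p\nu$, so $\|r\|_\infty\le Ck$ and $\|r\|_2^2\le Ck^3$. Also $\Psi(G_1)\ge(k-1)/2$.

Now go through the edges $xy$ of the clique. For each, take a remaining edge $x'y'$ of the regular graph with no endpoint adjacent to $x$ or $y$, and replace $xy,x'y'$ by $xx',yy'$. This is always possible, since at most $k^2+2kh=o(h\nu)$ edges are unavailable. The resulting graph $G_2$ has the same degrees as $G_1$. Each of its edges has an endpoint of degree $h$, so $\mu(G_2)\le h$. Therefore $\Psi(G_2)\le C\max\{k^3\nu^{-3/2},k^2/\nu,p\nu\}\le Ck\nu^{-c}$.
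\end{proof}

\begin{remark}
Let $p$ be fixed. If the edge density of $G$ stays away from $p$, then $T(G)\sim qn\log n$, the labeled worst-case time. If $G$ has the right number of edges but a positive fraction of its degrees are off by order $\nu$, then $3/4$ of this time is needed. If $G$ is regular of density $p$, then $1/2$ of it is needed, whatever other structure $G$ has. By (\ref{floor}), no starting graph does better to first order.
\end{remark}

Theorem \ref{main} is proved in Sections \ref{lower} and \ref{upper}. Section \ref{shape} gives the shape of the cutoff, and Section \ref{sparse} treats $p<\nu^{-1/2}$.

We will use the symmetric matrix $A$ with zero diagonal and entries $A_e:=G_e-p$. Its row sums are the $r_i$. Let $M$ be the matrix with entries $|A_e|$, and put
$$
\Psi_1:=\max\left\{\frac{m^2}{\nu^2},\frac{\|r\|_2^2}{\nu^{3/2}}\right\},\qquad
\Psi_0:=\max\left\{\frac{\|r\|_\infty^2}{\nu},\mu,p\nu\right\},\qquad b:=3\sqrt{\nu\Psi_0}.
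$$
For $p\nu\ge 1$ we have $1\le\Psi_0\le C\Psi$. Since $M_e\le\min\{1,G_e+p\}$, for all $i$ and $V\subset[\nu]$ we get
\begin{equation}\label{Mbounds}
\sum_jM_{ij}\le\|r\|_\infty+2p\nu\le b,\qquad
\sum_{e\subset V}M_e\le2\Psi_0|V|,\qquad
\|A\|_F^2=\|M\|_F^2\le4\nu\Psi_0\le b^2 ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

\section{Lower bound}\label{lower}

We first replace the chain by a product measure. For $\rho\in[0,1]$ let $Q_\rho$ be the law of the graph in which, independently, each pair keeps its state in $G$ with probability $\rho$ and is otherwise resampled as a Bernoulli$(p)$ variable. Its edge probabilities are $p+\rho A_e$. Let $D_G(\rho):=\max_{\mathcal A}|Q_\rho(\mathcal A)-\pi(\mathcal A)|$, the maximum again being over graph properties.

\begin{prop}\label{poisson}
Let $n\ge2$, $\gamma:=1-\frac1{2qn}$ and $\rho:=\gamma^t$. Then $|d_G(t)-D_G(\rho)|\le2\rho+4\rho\log(1/\rho)$.
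\end{prop}

\begin{proof}
As observed in \cite{Barta}, a step of the chain amounts to picking a uniform pair and resampling it with probability $1/(2q)$. Let $R_t$ count the pairs not resampled by time $t$. Given $R_t$, these pairs form a uniform set of that size, and the other pairs are independent Bernoulli$(p)$. The measure $Q_\rho$ has the same description with a Binomial$(n,\rho)$ variable in place of $R_t$. So it suffices to compare these two counts.

We use \cite[Corollary 2.C.2]{BHJ}: a sum $W$ of negatively related indicators is within total variation distance $1-\Var W/EW$ of the Poisson law with the same mean. Negatively related means that conditioning one indicator to be $1$ can be realized by a coupling in which no other indicator increases. For $R_t$, redraw every step that resampled the given pair, conditioned on not doing so. This can only resample more of the other pairs.

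Put $a:=1-\gamma\le1/n$. Then $ER_t=n\rho$ and
$$
\Var R_t=n\rho(1-\rho)-n(n-1)\big[(1-a)^{2t}-(1-2a)^t\big].
$$
The bracket is at most $ta^2(1-a)^{2t-2}\le4a\rho^2\log(1/\rho)$. So $R_t$ is within $\rho+4\rho\log(1/\rho)$ of Poisson$(n\rho)$, while the binomial is within $\rho$.
\end{proof}

For $t=O(n\log\nu)$ we have $\rho^2\sim\exp(-t/(qn))$, and $\rho\to0$ at all the times we consider. So from now on we work with $D_G$.

By Chebyshev's inequality, $D_G(\rho)\to1$ whenever some isomorphism invariant statistic has means under $\pi$ and $Q_\rho$ whose squared difference is of larger order than both variances. We also use Bernstein's inequality: a binomial variable with mean $\lambda$ deviates from it by $x$ or more with probability at most $2\exp(-x^2/(2\lambda+2x))$. The next statement is the usual scan test, compare \cite{EH}.

\begin{prop}\label{scan}
For any $p\le 1/2$, if $\dfrac{\rho^2\mu}{(p+\rho)\log\nu}\to\infty$, then $D_G(\rho)\to1$.
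\end{prop}

\begin{proof}
Take a subgraph $H$ of $G$ with $k$ vertices and $\mu k$ edges. Let $\mathcal A$ be the property that some copy of $H$ in the complete graph shares at least $(p+\rho/4)\mu k$ edges with $y$. There are at most $\nu^k$ copies, so $\pi(\mathcal A)\le2\nu^k\exp(-c\rho^2\mu k/(p+\rho))\to0$. Under $Q_\rho$, the number of edges shared with $H$ itself has mean at least $(p+\rho/2)\mu k$ and variance at most $(p+\rho)\mu k$. Hence $Q_\rho(\mathcal A)\to1$.
\end{proof}

Now let $t=T(G)-4qn\log\log\nu$ and $L:=\log^4\nu$, so that $\rho^2\sim Lp/\Psi$. By (\ref{floor}) and $p\ge\nu^{-1/2}$ we have $\rho^2\le CL/\nu\le CLp^2$. So under both measures every edge probability is at most
$$
\bar p:=p+\rho\le C\sqrt L\,p .
$$
There is one case for each term of $\Psi$.

\medskip\noindent\emph{Case $\Psi=m^2/\nu^2$.} The means of the number of edges have squared difference $\rho^2m^2\sim Lp\nu^2$. The variances are at most $\bar pn\le C\sqrt Lp\nu^2$.

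\medskip\noindent\emph{Case $\Psi=\|r\|_2^2/\nu^{3/2}$.} Let $W(y):=\sum(y_e-p)(y_f-p)$, summed over unordered pairs of distinct $e,f$ with a common vertex. Under $\pi$ it has mean zero and variance at most $p^2\nu^3$. Under $Q_\rho$ write $y_e-p=\rho A_e+\xi_e$, with independent centered $\xi_e$. Then
\begin{equation}\label{cherry}
W=\frac{\rho^2}2\big(\|r\|_2^2-\|A\|_F^2\big)+\rho\sum_{i<j}(r_i+r_j-2A_{ij})\,\xi_{ij}+\sum\xi_e\xi_f .
\end{equation}
By (\ref{Mbounds}), $\|A\|_F^2=o(\|r\|_2^2)$, so the mean is asymptotic to $Lp\nu^{3/2}/2$. The variance is at most $C\bar p\rho^2\nu\|r\|_2^2+\bar p^2\nu^3=o(L^2p^2\nu^3)$.

\medskip\noindent\emph{Case $\Psi=\|r\|_\infty^2/\nu$.} Let $x:=\rho\|r\|_\infty\sim\sqrt{Lp\nu}=o(p\nu)$. Consider the property that some degree differs from $p(\nu-1)$ by at least $x/2$. Under $\pi$ its probability is at most $2\nu\exp(-cL)\to0$. Under $Q_\rho$, one degree has mean $p(\nu-1)\pm x$ and variance at most $\bar p\nu=o(x^2)$, so the probability tends to one.

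\medskip\noindent\emph{Case $\Psi=\mu$.} Here $\rho^2\mu/\bar p\ge c\sqrt L=c\log^2\nu$, and Proposition \ref{scan} applies.

\medskip
In each case $D_G(\rho)\to1$, which is the lower bound in Theorem \ref{main}. \qed

\section{Upper bound}\label{upper}

We have to show that no graph property does much better than these four. The chi-square distance is a sum of squared signed subgraph counts of $G$, over subgraphs of all sizes. Taking absolute values would destroy the cancellation between edges and non-edges, and we can follow this cancellation directly only for small subgraphs. So we proceed in two stages. First we dominate the sum by a polynomial $Z(z)$ at $z=1$ and show, using absolute values, that $Z$ has no zeros in a large disc. It follows that $\log Z(1)$ is determined up to $o(1)$ by subgraphs with about $\log\nu$ edges or fewer. Then we estimate these with their signs.

Truncating the logarithm of a zero-free polynomial is Barvinok's interpolation method \cite{Barvinok}. A cluster expansion of the likelihood ratio itself was used for planted matchings by Wee and Mao \cite{WM}.

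\subsection{A partition function}

Let $\chi_e(y):=(y_e-p)/\sqrt{pq}$. For a set $S$ of pairs write $\chi_S:=\prod_{e\in S}\chi_e$. These functions are an orthonormal basis of $L^2(\pi)$. Let $B$ be a symmetric matrix with zero diagonal and $p+\sqrt{pq}\,B_e\in[0,1]$, and define $B_S$ likewise. The product measure with edge probabilities $p+\sqrt{pq}\,B_e$ has density $\prod_e(1+B_e\chi_e)$ with respect to $\pi$. After a uniform relabeling $\sigma$ its density is
$$
f_B=\sum_S\big(E_\sigma B_{\sigma(S)}\big)\chi_S .
$$
The measure $Q_\rho$ corresponds to
$$
B=\sqrt\beta\,A,\qquad\beta:=\frac{\rho^2}{pq},
$$
and in this case $D_G(\rho)=\frac12\|f_B-1\|_1$.

By a \emph{shape} we mean an isomorphism class $H$ of simple graphs without isolated vertices, the empty graph included. We write $v=v(H)$ and $j=j(H)$ for its numbers of vertices and edges, and $\aut(H)$ for its number of automorphisms. For a multigraph $F$ let
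$$
\hom(F,B):=\sum_{\phi:V(F)\to[\nu]}\ \prod_{xy\in E(F)}B_{\phi(x)\phi(y)},
$$
and let $\inj(F,B)$ be the same sum over injective $\phi$. Put $(\nu)_v:=\nu(\nu-1)\cdots(\nu-v+1)$. There are $(\nu)_v/\aut(H)$ sets $S$ of shape $H$, and for each of them $E_\sigma B_{\sigma(S)}=\inj(H,B)/(\nu)_v$. Therefore
\begin{equation}\label{parseval}
\|f_B\|_2^2=\sum_{H:\,v\le\nu}\frac{\inj(H,B)^2}{(\nu)_v\aut(H)} .
\end{equation}
Define
$$
Z(z)=\sum_{j\ge0}Z_jz^j:=\sum_Hz^{j}\Big(\frac3\nu\Big)^{v}\frac{\inj(H,B)^2}{\aut(H)} .
$$
All terms are non-negative and $(\nu)_v\ge(\nu!)^{v/\nu}\ge(\nu/3)^v$. Hence
\begin{equation}\label{dominate}
\|f_B-1\|_1^2\le\|f_B\|_2^2-1\le Z(1)-1 .
\end{equation}

The advantage of $Z$ over (\ref{parseval}) is that its weights factor over connected components. The sum of $B_S$ over the sets of shape $H$ is $\inj(H,B)/\aut(H)$, so
$$
Z(z)=\sum_{(S,\phi)}z^{|S|}w(S,\phi),\qquad w(S,\phi):=\Big(\frac3\nu\Big)^{v(S)}B_SB_{\phi(S)} .
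$$
Here $S$ is a set of pairs, $V(S)$ is the set of the $v(S)$ vertices it covers, and $\phi:V(S)\to[\nu]$ is injective. Let $\Omega$ consist of two disjoint copies of $[\nu]$. The \emph{support} of $(S,\phi)$ is $V(S)$ in the first copy together with $\phi(V(S))$ in the second. Call $(S,\phi)$ a \emph{polymer} if $S$ is non-empty and connected. Splitting $S$ into components, we see that $Z(z)$ is the sum, over all families of polymers with disjoint supports, of the product of their weights $z^{|S|}w(S,\phi)$.

\subsection{A zero-free disc}

For a set $\mathcal P$ of polymers and $W\subset\Omega$, let $Z^{\mathcal P}_W(z)$ be the same sum restricted to polymers in $\mathcal P$ with support in $W$. The following is a form of the criterion of Gruber and Kunz \cite{GK}. We include the standard induction.

\begin{prop}\label{GK}
Suppose that $R>0$ and that for every $x\in\Omega$,
\begin{equation}\label{local}
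\sum_{(S,\phi)\in\mathcal P:\ x\in\mathrm{supp}(S,\phi)}R^{|S|}\,4^{v(S)}\,|w(S,\phi)|\le1 .
\end{equation}
Then for $|z|\le R$ no $Z_W^{\mathcal P}(z)$ vanishes, and $|Z^{\mathcal P}_W(z)/Z^{\mathcal P}_{W\setminus x}(z)-1|\le1/2$ for $x\in W$. Moreover $\log Z^{\mathcal P}_\Omega(z)=\sum_{j\ge1}\ell_jz^j$ with $|\ell_j|\le2\nu R^{-j}$.
\end{prop}

\begin{proof}
We drop $\mathcal P$ and $z$ from the notation and induct on $|W|$, starting from $Z_\emptyset=1$. We have
$$
Z_W-Z_{W\setminus x}=\sum z^{|S|}w(S,\phi)\,Z_{W\setminus\mathrm{supp}(S,\phi)},
$$
summed over the polymers whose support contains $x$ and lies in $W$. Removing sites one at a time, the induction hypothesis gives $|Z_{W\setminus\mathrm{supp}(S,\phi)}|\le2^{2v(S)-1}|Z_{W\setminus x}|$. With (\ref{local}) this proves the first claim. Thus $\log Z_\Omega$ is a sum of $2\nu$ principal logarithms, each analytic and of modulus at most one on the disc. Cauchy's estimate gives the bound on $\ell_j$.
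\end{proof}

The map $(S,\phi)\mapsto(\phi(S),\phi^{-1})$ preserves weights and shapes and exchanges the two copies of $[\nu]$. So when $\mathcal P$ is defined by shapes, it is enough to check (\ref{local}) in the first copy. We do this by comparison with trees. If $N$ is a non-negative symmetric matrix with row sums at most $h$, then
\begin{equation}\label{trees}
\sum_{\tau}\sum_\phi\prod_{e\in \tau}N_eN_{\phi(e)}\le\frac{v^{v-2}}{(v-1)!}\,h^{v-1}\cdot\nu h^{v-1}\le3^v\,\nu\,h^{2(v-1)},
\end{equation}
where $\tau$ runs over the trees in the complete graph that have $v$ vertices and contain $x$. Indeed, for each $\tau$ the sum over $\phi$ of $\prod N_{\phi(e)}$ is at most $\nu h^{v-1}$, by summing out leaves. Each $\tau$ arises $(v-1)!$ times by embedding one of the $v^{v-2}$ trees on $[v]$ with $1\mapsto x$, and the embeddings of each of these have total weight at most $h^{v-1}$.

\begin{prop}\label{disc}
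There is an absolute constant $c_0>0$ such that for $B=\sqrt\beta A$, condition (\ref{local}) holds for the set of all polymers with $R=c_0/(\beta\Psi_0)$.
\end{prop}

\begin{proof}
Fix a set $V$ of $v$ vertices and an injection $\phi$ on it. Put $u_e:=R|B_eB_{\phi(e)}|=(c_0/\Psi_0)M_eM_{\phi(e)}$. For $c_0\le1/2$, (\ref{Mbounds}) gives $\sum_{e\subset V}u_e\le v$. Every connected $S$ with $V(S)=V$ contains a spanning tree $\tau$ of $V$, so
$$
\sum_S\prod_{e\in S}u_e\le\prod_{e\subset V}(1+u_e)\sum_\tau\prod_{e\in \tau}u_e\le3^v\sum_\tau\prod_{e\in \tau}u_e .
$$
By (\ref{trees}) with $N=M$ and $h=b$, the left side of (\ref{local}) is at most
$$
\sum_{v\ge2}\Big(\frac{12}\nu\Big)^v9^v\,\nu\Big(\frac{c_0b^2}{\Psi_0}\Big)^{v-1}=\sum_{v\ge2}108^v(9c_0)^{v-1},
$$
which is at most one for small $c_0$.
\end{proof}

Note that the radius depends only on $\Psi_0$. The first two terms of $\Psi$ enter through the small subgraphs.

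\subsection{Small subgraphs}

\begin{prop}\label{hom}
Let $H$ be a non-empty shape with $v$ vertices and $j$ edges. Let $F$ be a connected loopless multigraph obtained from $H$ by identifying vertices, keeping all $j$ edges. Then
$$
\nu^{-v/2}|\hom(F,A)|\le
\begin{cases}
2\Psi_1^{1/2}&\text{if $F=H$ is a single edge},\\
\Psi_1\,(9\Psi_0)^{(j-2)/2}&\text{if $F=H$ is a tree and $j\ge2$},\\
(9\Psi_0)^{j/2}&\text{otherwise}.
\end{cases}
$$
\end{prop}

\begin{proof}
For a single edge, $\hom(F,A)=2m$. For a larger tree, sum out two leaves, with neighbors $x$ and $y$ (possibly equal). This produces the factor $r_{\phi(x)}r_{\phi(y)}$, whose modulus is at most $(r_{\phi(x)}^2+r_{\phi(y)}^2)/2$. Root the remaining tree at $x$ for the first term and at $y$ for the second, and sum out its other vertices using (\ref{Mbounds}). The result is at most $\|r\|_2^2\,b^{v-3}$, as claimed.

In the other cases we replace $A$ by $M$. Since $M_e\le1$, we may then discard edges. If some vertices were identified, $F$ has $u\le v-1$ vertices, and keeping a spanning tree gives
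$$
|\hom(F,A)|\le\nu b^{u-1}=\nu^{(u+1)/2}(9\Psi_0)^{(u-1)/2}\le\nu^{v/2}(9\Psi_0)^{j/2}.
$$
If $F=H$ contains a cycle of length $k$, keep this cycle and a forest attaching the other vertices to it. This gives the bound $\mathrm{tr}(M^k)\,b^{v-k}\le\|M\|_F^k\,b^{v-k}\le b^v$, and here $v\le j$.
\end{proof}

M\"obius inversion on the lattice of partitions $\Pi$ of $V(H)$ gives
\begin{equation}\label{mobius}
\inj(H,A)=\sum_\Pi\Big(\prod_{I\in\Pi}(-1)^{|I|-1}(|I|-1)!\Big)\hom(H/\Pi,A),
\end{equation}
and the absolute values of the coefficients sum to $v!$. Quotients with a loop contribute zero. For the others, $\hom$ factors over the components of $H/\Pi$, each of which is a quotient of a union of components of $H$. So Proposition \ref{hom} yields $|\inj(H,A)|\le v!\,\nu^{v/2}(C\Psi)^{j/2}$. As $v\le2j$ and there are at most $(2j)^{2j}$ shapes with $j$ edges, we get for $B=\sqrt\beta A$ that
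\begin{equation}\label{coeff}
Z_j\le(Cj^6\beta\Psi)^j\qquad(j\ge1),
\end{equation}
with $C$ an absolute constant.

\subsection{Conclusion of the proof}

Let $t=T(G)+7qn\log\log\nu$, so that $\beta\Psi=O(\log^{-7}\nu)$. Let $K:=\lceil\log\nu\rceil$ and write $\log Z(z)=\sum\ell_jz^j$. For large $\nu$ the radius in Proposition \ref{disc} exceeds $4$, so $|\ell_j|\le2\nu4^{-j}$.

By (\ref{coeff}), $Z_j\le\delta^j$ for $1\le j\le K$, where $\delta=C/\log\nu$. The polynomial $\tilde Z(z):=\sum_{j\le K}Z_jz^j$ therefore satisfies $|\tilde Z(z)-1|\le1/2$ for $|z|\le1/(3\delta)$. The Taylor series of $\log\tilde Z$ and $\log Z$ agree up to order $K$, so Cauchy's estimate gives $|\ell_j|\le(3\delta)^j$ for $j\le K$. Altogether,
$$
\log Z(1)\le\sum_{j\ge1}(3\delta)^j+2\nu\sum_{j>K}4^{-j}\longrightarrow0 .
$$
By (\ref{dominate}) and Proposition \ref{poisson}, $d_G(t)\to0$. This completes the proof of Theorem \ref{main}. \qed

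\section{The shape of the cutoff}\label{shape}

When the number of edges or the variance of the degrees is the slowest feature, the $\log\log\nu$ terms can be removed and $d_G$ can be found up to $o(1)$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{profile}
Let $\nu^{-1/2}\le p\le1/2$, and suppose $\Psi_1\ge\nu^\varepsilon\Psi_0$ for some fixed $\varepsilon>0$. Put
$$
\beta_t:=\frac{\gamma^{2t}}{pq},\qquad s_t^2:=\frac{2\beta_tm^2}{\nu^2}+\frac{\beta_t^2\|r\|_2^4}{2\nu^3}.
$$
Then $\sup_t|d_G(t)-(2\Phi(s_t/2)-1)|\to0$. In particular the cutoff at $T(G)$ has window size $n$.
\end{theorem}

\begin{remark}
From the complete graph only the first term of $s_t^2$ matters, and for $p=1/2$ we recover the profile of Diaconis, Graham and Morrison \cite{DGM}. The second term decays twice as fast, so a start with $m=0$ has a window half as wide.
\end{remark}

\begin{proof}[Proof of Theorem \ref{profile}]
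Both $d_G(t)$ and $s_t$ are non-increasing in $t$, while $s_0\to\infty$ and $\gamma^2\le s_{t+1}/s_t\le1$. So it suffices to consider times with $s_t\to s\in(0,\infty)$. Write $\rho=\gamma^t$ and $\beta=\beta_t$. Along a subsequence we may assume that $p$ converges and that
$$
\frac{\sqrt{2\beta}\,m}{\nu}\to a_1,\qquad\frac{\beta\|r\|_2^2}{\sqrt2\,\nu^{3/2}}\to a_2,\qquad a_1^2+a_2^2=s^2 .
$$
Then $\beta\Psi_1=O(1)$ and $\beta\Psi_0=O(\nu^{-\varepsilon})$. Also $\rho^2=O(\nu^{-1-\varepsilon})$, so $\rho/p\to0$. Let $f:=f_{\sqrt\beta A}$.

We first find the limit of $\|f\|_2^2$. Fix an integer $K>1/\varepsilon$. The coefficients $\ell_1,\dots,\ell_K$ are polynomials in $Z_1,\dots,Z_K$, so they are bounded by (\ref{coeff}). Proposition \ref{disc} applies with $R\ge c\nu^\varepsilon$, so $\sum_{j>K}2^j|\ell_j|\to0$. Thus $Z(2)=O(1)$, and the shapes with more than $J$ edges contribute $O(2^{-J})$ to (\ref{parseval}).

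We may therefore take the limit term by term. In Proposition \ref{hom}, $\beta^{j/2}\nu^{-v/2}\hom(F,A)$ is always bounded. It tends to zero unless $F=H$ is an edge or a path with two edges, where it tends to $\sqrt2a_1$ and $\sqrt2a_2$ respectively. By (\ref{mobius}), only disjoint unions of $k$ edges and $l$ such paths survive in (\ref{parseval}). These have $2^{k+l}k!\,l!$ automorphisms, so
\begin{equation}\label{second}
\|f\|_2^2\to\sum_{k,l\ge0}\frac{a_1^{2k}a_2^{2l}}{k!\,l!}=\exp(s^2).
\end{equation}

Next let $Y_1:=n^{-1/2}\sum_e\chi_e$ and $Y_2:=W/\sqrt{\Var_\pi W}$, with $W$ as in (\ref{cherry}); note that $\Var_\pi W\sim p^2q^2\nu^3/2$. Since $p\nu\to\infty$, under $\pi$ the pair $(Y_1,Y_2)$ converges in law to two independent standard normal variables \cite[Section 6.4]{JLR}.

Couple $y\sim Q_\rho$ and $y'\sim\pi$, independently over pairs, so that $y_e\ne y'_e$ with probability at most $\rho$. The centered variables $\xi_e$ and $y'_e-p$ then differ by at most $\rho=o(p)$ in mean square. By orthogonality, replacing one by the other in $\sum\xi_e$ and $\sum\xi_e\xi_f$ changes $Y_1$ and $Y_2$ by $o(1)$ in $L^2$. The middle term of (\ref{cherry}) contributes variance $O(\nu^{-1/2})$ to $Y_2$, and $\beta\|A\|_F^2=o(\nu^{3/2})$. Hence $Y_i(y)-Y_i(y')\to a_i$ in probability. So the invariant statistic $Y:=a_1Y_1+a_2Y_2$ converges to $N(0,s^2)$ under $\pi$ and to $N(s^2,s^2)$ under $Q_\rho$.

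Finally let $g_h:=\min\{\exp(Y-s^2/2),h\}$, and let $\Lambda:=\exp(s\zeta-s^2/2)$ with $\zeta$ standard normal. By invariance, $E_\pi[fg_h]=E_{Q_\rho}g_h$, which tends to $E[\Lambda\min\{\Lambda,h\}]$. Since $E\Lambda^2=\exp(s^2)$, (\ref{second}) gives
$$
\|f-g_h\|_2^2\to E\big(\Lambda-\min\{\Lambda,h\}\big)^2 .
$$
The right side vanishes as $h\to\infty$. Therefore $D_G(\rho)=\frac12\|f-1\|_1\to\frac12E|\Lambda-1|=2\Phi(s/2)-1$.
\end{proof}

\section{Smaller edge probabilities}\label{sparse}

For a regular graph of density $p$ we have $\Psi/p=(\nu-1)/2$, so Theorem \ref{main} gives cutoff at $qn\log\nu$. When $p$ is polynomially smaller than $\nu^{-1/2}$ the chain can be faster than this, because the surviving edges of $G$ fall apart into small components at an earlier time. We do not have a formula for all starting graphs in this range, but we have the following result for regular ones.

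\begin{theorem}\label{regular}
Let $p=\Delta/(\nu-1)\le1/2$, where $\Delta=\Delta_\nu$ is an integer.
\begin{enumerate}
\item[(i)] If $\Delta\ge\nu^{2/5}$, then from every sequence of $\Delta$-regular graphs there is cutoff at
$$qn\log\min\{\nu,\Delta^2\}.$$
\item[(ii)] Let $2\le\Delta\le\nu^{2/5-\varepsilon}$ for a fixed $\varepsilon>0$, let $\Delta+1$ divide $\nu$, and let $G$ be a disjoint union of cliques on $\Delta+1$ vertices. Then $d_G(t)\to1$ for some $t\sim\frac23n\log(\nu\sqrt\Delta)$. In particular the conclusion of (i) fails.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
By Theorem \ref{main} we may assume $\nu^{2/5}\le\Delta\le\nu^{1/2}$. The lower bound follows from Proposition \ref{scan} with $\rho\sim\Delta^{-1}\log^2\nu$, since then $\rho\ge p$ and $\mu=\Delta/2$.

For the upper bound, fix $\varepsilon\in(0,1/4)$. It suffices to show $D_G(\rho)\to0$ for $\rho=\eta^2/\Delta$ with $\eta\sim\nu^{-\varepsilon}$. Constants may now depend on $\varepsilon$. Let $U$ contain each pair independently with probability $\eta/\Delta$, and put
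$$
B_e:=\frac{\eta A_e\mathbf 1\{e\in U\}}{\sqrt{pq}},\qquad N_e:=|A_e|\mathbf 1\{e\in U\},\qquad\Gamma:=G\cap U .
$$
Averaging the product measure belonging to $B$ over $U$ gives $Q_\rho$. So $D_G(\rho)\le\frac12E\|f_B-1\|_1$. By (\ref{dominate}) and bounded convergence, it is enough to prove that $Z(1)\to1$ in probability for this random $B$.

\medskip\noindent\emph{The surviving edges.} For fixed $k$, the expected number of trees with $k$ edges in $\Gamma$ is $O(\nu\eta^k)$, which vanishes if $k>1/\varepsilon$. For fixed $v$, the expected number of connected subgraphs of $\Gamma$ with $v$ vertices and $v+2$ edges is $O(\nu/\Delta^3)=o(1)$. By Bernstein's inequality all degrees in $U$ are at most $2\nu\eta/\Delta$ with probability tending to one. So we may assume that:
\begin{itemize}
\item every component of $\Gamma$ has at most $C$ vertices;
\item every connected subgraph of $\Gamma$ has at most two edges more than its spanning trees;
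\item the row sums of $N$ are at most $C$.
\end{itemize}
The last point uses that $N_e\le 1$ on $\Gamma$ and $N_e=p$ on $U\setminus\Gamma$.

\medskip\noindent\emph{Small polymers.} Let $\mathcal P$ be the set of polymers with at most two edges. They are trees, so by (\ref{trees}) the left side of (\ref{local}) is at most $C(R/\Delta+R^2/\Delta^2)$. Hence Proposition \ref{GK} applies with $R=c\Delta$, and the terms of order three and higher contribute $O(\nu/\Delta^3)=o(1)$ to $\log Z_\Omega^{\mathcal P}(1)$. The first two terms are $Z_1$ and $Z_2-Z_1^2/2$.

To bound them, let $\Sigma_1:=\sum_eB_e$ and $\Sigma_2:=\sum_eB_e^2$. Let $\Sigma_3:=\sum B_eB_f$, over ordered pairs of distinct $e,f$ with a common vertex. For an edge, a two-edge path and two disjoint edges, $\inj(H,B)$ equals $2\Sigma_1$, $\Sigma_3$ and $4(\Sigma_1^2-\Sigma_2-\Sigma_3)$ respectively. By regularity, $\sum_jA_{ij}=0$ and $\sum_jA_{ij}^2=pq(\nu-1)$ for each $i$. So $E\Sigma_1=0$ and $E\Sigma_1^2\le E\Sigma_2\le n/\Delta$. Decomposing $\Sigma_3$ as in (\ref{cherry}) gives
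$$
|E\Sigma_3|=\rho^2\nu(\nu-1)\le\nu^{6/5},\qquad
\Var\Sigma_3\le\frac{C\nu^2}{p\Delta^3}+\frac{C\nu^3}{\Delta^2}=o(\nu^3).
$$
Thus $\Sigma_1/\nu$, $\Sigma_2/\nu^2$ and $\Sigma_3/\nu^{3/2}$ tend to zero in probability. So do $Z_1$ and $Z_2$, and $Z_\Omega^{\mathcal P}(1)\to1$ in probability.

Now sum first over the family of polymers outside $\mathcal P$. By Proposition \ref{GK}, deleting a site from $W$ increases $|Z_W^{\mathcal P}(1)|$ by a factor of at most two. Therefore
$$
1\le Z(1)\le|Z_\Omega^{\mathcal P}(1)|\exp(\Xi),\qquad
\Xi:=\sum_{(S,\phi)\notin\mathcal P}4^{v(S)}|w(S,\phi)| ,
$$
and it remains to show $\Xi\to0$ in probability.

\medskip\noindent\emph{Polymers with many vertices.} Fix a set $V$ of $v$ vertices and an injection $\phi$ on it, and put
$$
u_e:=|B_eB_{\phi(e)}|\le2\eta^2N_eN_{\phi(e)}/p\le1/p .
$$
Call $e$ \emph{heavy} if both $e$ and $\phi(e)$ are in $\Gamma$, and \emph{light} otherwise. There are at most $Cv$ heavy pairs in $V$. For a light pair, one of $N_e,N_{\phi(e)}$ is at most $p$, so $u_e\le2(N_e+N_{\phi(e)})$. Hence the product of $1+u_e$ over the light pairs in $V$ is at most $C^v$.

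Given a connected $S$ with $V(S)=V$, extend a spanning forest of its heavy edges to a spanning tree $\tau$ of $S$. A heavy component with $k$ vertices has no edge outside $\tau$ if $k\le2$, at most one if $k=3$, and at most two if $k\ge4$. In all cases the number is at most $2(k-1)/3$. So $S\setminus\tau$ has at most $2(v-1)/3$ heavy edges, and
$$
\sum_S\prod_{e\in S}u_e\le C^vp^{-2(v-1)/3}\sum_\tau\prod_{e\in\tau}u_e .
$$
Apply (\ref{trees}) and sum over the $\nu$ choices of $x$. Since $p\ge\nu^{-3/5}$, the polymers with $v$ vertices contribute at most
$$
\nu\,C^v\Big(\frac{\eta^2}{\nu p^{5/3}}\Big)^{v-1}\le\nu\,C^v\eta^{2(v-1)}
$$
to $\Xi$. The sum of these bounds over $v>1+1/\varepsilon$ tends to zero.

\medskip\noindent\emph{The remaining polymers.} Only finitely many shapes are left. Let $H$ be connected, with $v$ vertices and $j=v-1+k\ge3$ edges. Its contribution to $\Xi$ is at most $C\nu^{-v}(\eta^2/p)^j\inj(H,N)^2$. The row sums of $M$ are at most $2\Delta$, so
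$$
E\inj(H,N)=(\eta/\Delta)^j\inj(H,M)\le\Delta^{-j}\nu(2\Delta)^{v-1}\le C\nu\Delta^{-k}.
$$
By Markov's inequality and $\nu\le\Delta^{5/2}$, the contribution is in probability of order at most
$$
\eta^2\,\nu^{1+k}\Delta^{-(v-1)-3k}\le\eta^2\Delta^{7/2-v-k/2}.
$$
The last exponent is negative if $v\ge4$. The only other case is the triangle, where it is zero. So $\Xi\to0$ in probability, which proves (i).
\end{proof}

The triangle was the borderline case in the last step, and it also gives the counterexample.

\begin{proof}[Proof of (ii)]
Take $\rho\sim(\nu\sqrt\Delta)^{-1/3}\log\nu$. This corresponds to a time $t$ as in the statement, and $\rho\Delta\to0$. Under $\pi$ the expected number of triangles is $\lambda_0:=\binom\nu3p^3\le C\Delta^3$. Under $Q_\rho$ the edge probabilities are $p_e=(1-\rho)p+\rho G_e$. Expand the product over a triangle and drop the terms with exactly two factors $\rho G_e$. The expected number $\lambda_1$ of triangles then satisfies
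$$
\lambda_1\ge\big((1-\rho)^3+3\rho(1-\rho)^2\big)\lambda_0+\frac{\rho^3\nu\Delta(\Delta-1)}6
\ge\lambda_0-3\rho^2\lambda_0+c\Delta^{3/2}\log^3\nu .
$$
As $\rho^2\lambda_0\le C\Delta$, we get $\lambda_1-\lambda_0\ge c\Delta^{3/2}\log^3\nu$.

Two distinct triangles are independent unless they share an edge. Also $\sum_kp_{ik}p_{kj}\le(p+\rho)\Delta\le1$ for large $\nu$. So the variance under $Q_\rho$ is at most
$$
\lambda_1+\sum_{i<j}p_{ij}\Big(\sum_kp_{ik}p_{kj}\Big)^2\le4\lambda_1,
$$
and in the same way the variance under $\pi$ is at most $4\lambda_0$. Both are $o((\lambda_1-\lambda_0)^2)$, so $D_G(\rho)\to1$. Finally, $\frac23\log(\nu\sqrt\Delta)-2\log\Delta\ge\frac53\varepsilon\log\nu$, so $t$ exceeds the time in (i) by a factor bounded away from one.
\end{proof}

\end{document}
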